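# A Cubic Rank Penalty: Tight Worst-Case Complexity of AdaSC-Muon with Constant Parameters and $r\le n/4$

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSC-Muon confines the Muon update of an $m\times n$ matrix, $m\ge n$, to the leading $r$ singular directions of the momentum, refreshed every $T$ iterations. Its known iteration bound exceeds that of Muon by a factor of order $\kappa^3$, where $\kappa=n/r$. We prove that this factor cannot be removed. Consider $N$ workers, spectral smoothness $L$, Frobenius noise variance $\sigma^2$, and initial gap $\Delta$. For $r\le n/4$, small $\varepsilon/\sqrt{\Delta L}$, unquantized messages, and the best constant step size and momentum, the worst-case number of iterations needed for average nuclear-norm gradient $\varepsilon$ is
$$\Theta\left(\frac{\kappa^2T\Delta L}{\varepsilon^2}+\frac{\kappa^3n\Delta L\sigma^2}{N\varepsilon^4}\right).$$
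The dimension need not grow with $1/\varepsilon$. The result also covers the diagonal variant, which had no convergence guarantee. In the same setting, with $T$ optimized, rank $r$ requires $\Omega(\kappa)$ times as much worst-case worker-to-server communication as rank $n$. The main construction is a smooth objective on which unbiased noise drives the method uphill even under very heavy momentum.

## 1 Introduction

Muon updates a weight matrix along the polar factor of its momentum (Jordan et al., 2024), and EF21-Muon distributes this update using compressed messages (Gruntkowska et al., 2026). AdaSC-Muon (Anonymous, 2026) shortens the messages by projection. The server periodically broadcasts the top $r$ singular vectors of the momentum. Until the next refresh, workers report only an $r\times r$ core or its diagonal.

Whether this saves communication depends on how many extra iterations it requires. The analysis of Anonymous (2026) charges a factor of order $\kappa^3$, where $\kappa=n/r$. For a square matrix, the core is only $\kappa^2$ times smaller than the full message. Those authors point out that they compare upper bounds, which leaves the true cost undetermined.

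There is a concrete reason to suspect the exponent three. The analysis multiplies both the momentum lag and the momentum noise by $\kappa$. Without noise, the factor on the lag can be removed (Proposition 1 below). Treating lag and noise separately therefore suggests the exponent two, at which projection would break even on square matrices.

**Our approach.** We show that noise interacts with the choice of subspace in a way that restores the missing factor. We let three blocks of rank $r$ compete for the subspace. A fourth block carries a gradient with small singular values but large nuclear norm. Noise separates the momenta of the competing blocks, and the objective then raises the trailing momenta to the level of the leader. This acts as a ratchet: fluctuations of mean zero produce a systematic gain in momentum, which carries the iterate uphill. Our contributions are as follows.

- For $r\le n/4$, we prove a lower bound for every constant step size and momentum, every period, and every number of workers. It shows that the leading term in the AdaSC-Muon guarantee is tight up to a universal constant.
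- For unquantized messages, we prove a matching upper bound for both the full and diagonal options. For $r\le n/4$, the period can grow to order $\kappa n\sigma^2/(N\varepsilon^2)$, and no further, without changing the order of the iteration count.
- For $r\le n/4$ and compressors that preserve diagonal inputs, we prove that the sufficient condition of Anonymous (2026) for saving communication is necessary up to a constant.

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Lower bounds for Muon.** Hübler et al. (2026) and Zhang & Lin (2026) give oracle lower bounds under nuclear-norm noise moments. For finite variance and sufficiently large dimension, these have order $n\Delta L\sigma^2\varepsilon^{-4}$. The closest result to ours is due to Tao et al. (2026). They prove a tight bound for full-rank Muon in fixed dimension, for all constant parameters, by lifting a three-dimensional sign-descent instance to matrices. We use the same order of quantifiers and also use a diagonal lift. None of these bounds involves a subspace rank. For one worker, ours exceeds $n\Delta L\sigma^2\varepsilon^{-4}$ by the factor $\kappa^3$.

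**Subspace optimization.** Noise can prevent convergence when the subspace is chosen from a single stochastic gradient (He et al., 2024; Pan et al., 2025). AdaSC-Muon chooses it from the momentum, where averaging suppresses the noise, and it converges. Our main construction applies after this suppression has taken place. DRAM obtains upper bounds by adding random directions (Bai et al., 2026). Our lower bound does not cover that selection rule.

**Low-rank Muon updates.** For $T=1$, the update studied here is the Fanion update of Kravatskiy et al. (2025) applied to exponentially averaged momentum, so our bounds apply to that method too. NuMuon analyzes a top-$r$ update under an additional spectral tail assumption (Dolatabadi et al., 2026).

**Proof techniques.** Hiding a gradient behind a rare Bernoulli event follows Arjevani et al. (2023), and skewed noise is a known way to make sign methods ascend (Karimireddy et al., 2019). Steering a greedy rule through ties is in the spirit of the fictitious-play example of Daskalakis & Pan (2014), although our final instances have no ties between blocks. The upper bounds use the momentum recursion of Cutkosky & Mehta (2020) and the energy function of Chen et al. (2024).

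### 2.2 Preliminaries

**Problem setup.** The workers minimize $f=\frac1N\sum_jf_j$ over $\mathbb R^{m\times n}$, where $m\ge n$ and $f_j(X)=\mathbb E\,F_j(X;\xi)$. Samples are independent across workers and iterations, and $X^0=0$. The accuracy criterion is
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^k)\|_*\le\varepsilon.\tag{1}$$

**Matrix notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$, and $\|\cdot\|_{\rm F}$ for the spectral, nuclear, and Frobenius norms. The matrix $\operatorname{polar}(Y)$ is obtained by replacing each positive singular value of $Y$ by one. The Ky Fan norm $\|Y\|_{(r)}$ is the sum of the $r$ largest singular values. It satisfies
$$\|Y\|_{(r)}=\max_{\|P\|_{\rm op}\le1,\ \operatorname{rank}P\le r}\langle Y,P\rangle,\qquad \frac rn\|Y\|_*\le\|Y\|_{(r)}\le\min\{\|Y\|_*,\sqrt r\|Y\|_{\rm F}\}.\tag{2}$$

**Scales.** Throughout,
$$\kappa=\frac nr,\qquad s=\sigma\sqrt{\frac rN},\qquad T_\star=\frac{\kappa n\sigma^2}{N\varepsilon^2},\qquad \mathcal K=\frac{\kappa^2\Delta L}{\varepsilon^2}(T+T_\star).$$
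The constants in $O$, $\Omega$, and $\Theta$ are universal.

## 3 Worst-Case Complexity of AdaSC-Muon

### 3.1 Algorithm Description

Fix a step size $\eta>0$ and a momentum parameter $\beta\in(0,1]$. With identity compressors, AdaSC-Muon takes the following form.

**Algorithm 1: AdaSC-Muon with unquantized messages (Anonymous, 2026).** Set $M^0=\nabla f(X^0)$. For $k=0,1,\dots$:

1. If $k\ge1$, set $M^k=(1-\beta)M^{k-1}+\frac\beta N\sum_j\nabla F_j(X^k;\xi_j^k)$.
2. If $T$ divides $k$, let $Q_L,Q_R$ contain $r$ paired leading singular vectors of $M^k$.
3. Let $B^k$ be $Q_L^\top M^kQ_R$ (Option I) or its diagonal part (Option II).
4. Set $P^k=Q_L\operatorname{polar}(B^k)Q_R^\top$ and $X^{k+1}=X^k-\eta P^k$.

In the general method, the server holds exactly initialized estimates of the momenta and cores. Workers correct them by sending differences, compressed by $\mathcal C_{\rm a}$ at refreshes and by $\mathcal C_{\rm b}$ between refreshes. We call the compressors *diagonal-exact* if $\mathcal C_{\rm a}$ reproduces diagonal matrices and $\mathcal C_{\rm b}$ reproduces multiples of $I_r$. Identity compressors qualify. So does any row-wise quantizer that preserves zeros and the entries of largest magnitude in each row.

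### 3.2 Convergence Analysis

We use the assumptions of Anonymous (2026), with a common smoothness constant. Fix $\Delta,L>0$ and $\sigma\ge0$.

**Assumption 1 (Initial Gap).** *$f(0)-\inf f\le\Delta$.*

**Assumption 2 (Smoothness).** *$\|\nabla f_j(X)-\nabla f_j(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $j,X,Y$.*

**Assumption 3 (Stochastic Gradients).** *$\mathbb E\nabla F_j(X;\xi)=\nabla f_j(X)$ and $\mathbb E\|\nabla F_j(X;\xi)-\nabla f_j(X)\|_{\rm F}^2\le\sigma^2$ for all $j,X$.*

**Theorem 1 (Lower Bound).** *There is a universal $c\in(0,1)$ with the following property. Let $m\ge n\ge4r$, $N,T\ge1$, and $0<\varepsilon\le c\sqrt{\Delta L}$. For every $\eta>0$, $\beta\in(0,1]$, and $1\le K\le c\mathcal K$, there is an instance satisfying Assumptions 1–3, with the same data distribution on all workers, such that*
$$\Pr\Big(\min_{k<K}\|\nabla f(X^k)\|_*\ge3\varepsilon\Big)\ge\frac12.\tag{3}$$
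*This holds for both options, all diagonal-exact compressors, and every choice of leading singular vectors. If $T\le cT_\star$ and $\eta\ge\varepsilon/(c\kappa LT_\star)$, such an instance exists for every $K\ge1$.*

**Theorem 2 (Upper Bound).** *Under Assumptions 1–3, for $1\le r\le n$ and either option, Algorithm 1 satisfies*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^k)\|_*\le\kappa\left[\frac{\Delta}{K\eta}+\Big(2T+\frac4\beta\Big)L\eta+4s\sqrt\beta\right].\tag{4}$$

Let $K_{\rm A}(\varepsilon,T)$ be the least $K$ for which some constant pair $(\eta,\beta)$ guarantees (1) on every instance satisfying Assumptions 1–3.

**Corollary 1 (Tight Rate).** *If $r\le n/4$ and $\varepsilon\le c\sqrt{\Delta L}$, both options of Algorithm 1 have $K_{\rm A}(\varepsilon,T)=\Theta(\mathcal K)$.*

**Discussion.** The second term of $\mathcal K$ matches the leading term of Anonymous (2026, Eq. C.13). The dependence on $T$ in their Eq. C.16 can be improved. For unquantized messages, Theorem 2 removes a factor $\sqrt r$ from the $T\varepsilon^{-2}$ term and removes the $T\varepsilon^{-3}$ term entirely. By Corollary 1, the period is free up to order $1+T_\star$ and costs linearly beyond that.

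Theorem 1 cannot be obtained by showing that each term of (4) is tight separately, because the lag term $\kappa L\eta/\beta$ is loose without noise.

**Proposition 1 (Lag without noise).** *If $\sigma=0$ and $T=1$, then under Assumptions 1–3, Algorithm 1 satisfies*
$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(X^k)\|_*\le\kappa\left[\frac\Delta{K\eta}+\frac{L\eta}2+\frac{\sqrt{2L\Delta}}{\beta K}\right]+\frac{L\eta}\beta.$$

For small $\varepsilon$, take $\beta$ of order $1/T_\star$, which controls the noise term of (4), and take $\eta=\beta\varepsilon/(3L)$. These parameters solve every noiseless instance in $O(\kappa T_\star\Delta L/\varepsilon^2)$ iterations, a factor $\kappa$ below $\mathcal K$. Yet for large $\kappa$, the last statement of Theorem 1 shows that with noise they guarantee (1) at no horizon.

**Proof sketch.** On block-scalar momenta, the algorithm is a walk that advances the coordinate with the largest momentum. One block has a constant gradient of nuclear norm at least $3\varepsilon$ until $f$ has dropped by $\Delta/2$. It therefore suffices to delay that drop. A staircase handles long periods and small steps. Skewed noise handles large $\beta$, and a periodic objective handles small $\beta$ when a period covers a long distance.

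The ratchet handles the remaining case. Three momenta start equal, and one receives centered noise. The objective has a gradient perpendicular to the path, which raises the trailing momenta without any net decrease of $f$ from that term. Equality is thus restored at the largest of the three values. With constant probability, the walk spends this gain on climbing a hill. Its position records the time since the noise arrived, so the objective can compensate exactly for momentum decay. Appendix A gives the construction, and Appendix B proves the upper bounds.

### 3.3 Communication Complexity

We count worker-to-server communication per worker. Let $\ell_{\rm a}\ge\ell_{\rm b}>0$ be the lengths of a full message and a core message. Their average over a period is $\bar\ell=[\ell_{\rm a}+(T-1)\ell_{\rm b}]/T$. Let $\mathcal B_{\rm A}(\varepsilon,T)$ be the cost of $K_{\rm A}(\varepsilon,T)$ iterations, counting initialization as a full message. Define $\mathcal B_{\rm E}(\varepsilon)$ in the same way for normalized EF21-Muon, with a fixed Frobenius-contractive compressor and message length $\ell_{\rm E}$.

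**Proposition 2 (Worst-case communication).** *Let $r\le n/4$.*

*(a) Fix all parameters other than $\varepsilon$, with $\sigma>0$ and diagonal-exact compressors for AdaSC-Muon. For a universal $c'>0$,*
$$\liminf_{\varepsilon\to0}\frac{\mathcal B_{\rm A}(\varepsilon,T)}{\mathcal B_{\rm E}(\varepsilon)}\ge c'\kappa^3\frac{\bar\ell}{\ell_{\rm E}}.$$

*(b) For unquantized messages, counted in real numbers, and $\varepsilon\le c\sqrt{\Delta L}$,*
$$\min_T\mathcal B_{\rm A}(\varepsilon,T)=\begin{cases}\Theta\Big(\dfrac{\kappa^2mn\Delta L}{\varepsilon^2}+\dfrac{\kappa n^3\Delta L\sigma^2}{N\varepsilon^4}\Big)&\text{for Option I},\\[2ex]\Theta\Big(\dfrac{\kappa^2mn\Delta L}{\varepsilon^2}+\dfrac{\kappa^2n^2\Delta L\sigma^2}{N\varepsilon^4}\Big)&\text{for Option II}.\end{cases}$$
*The upper bounds also hold for $r=n$.*

Anonymous (2026, Proposition 1) obtain a smaller communication upper bound than EF21-Muon when $\bar\ell/\ell_{\rm E}<8/[\kappa(\kappa+1)(\sqrt\kappa+1)^2]$. This threshold lies between $\kappa^{-3}$ and $8\kappa^{-3}$, and part (a) shows that it can be relaxed by at most a constant factor. By part (b), reducing the rank from $n$ to $r$ multiplies the optimized worst-case communication by $\Omega(\kappa)$ for Option I and by $\Omega(\kappa^2)$ for Option II. The proof is in Appendix C.

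## 4 Conclusion

For $r\le n/4$, constant parameters, and unquantized messages, we determined the worst-case iteration and communication complexity of both AdaSC-Muon options. The cubic rank penalty belongs to the algorithm, so a better guarantee needs stronger assumptions or a different method.

The hard instance depends on $\eta$, $\beta$, and $K$, and it uses exponentially small perturbations in exact arithmetic. We do not treat parameter schedules, and our constants are not optimized. The results do not conflict with the savings that Anonymous (2026) measured at $r\approx0.9n$.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

# Appendix

## A Proof of Theorem 1

The letter $C$ denotes universal constants. We first fix a sufficiently large universal constant $A$, and we choose $c$ last. Put
$$\mu=\frac{60\varepsilon}\kappa,\qquad\rho=\frac{A\mu}L,\qquad\tau_0=\frac\rho\eta,\qquad R=\frac{s^2}{\mu^2}=\frac{T_\star}{3600}.$$
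Then
$$\mu\rho\le Cc^2\Delta,\qquad\mathcal K\le C\frac{\Delta}{\mu\rho}(T+R).\tag{A.1}$$

### A.1 Reduction to a Walk

We will choose $\lambda\in[\mu/5,\mu/4]$, $p\in(0,1]$, and $C^1$ functions $U,\Phi:\mathbb R^3\to\mathbb R$ with $U(0)=0$ and
$$\|\nabla U\|_1\le C\mu,\qquad\|\nabla U(x)-\nabla U(x')\|_1\le\frac L4\|x-x'\|_\infty,\qquad\|\nabla\Phi\|_2^2\le Nps^2.\tag{A.2}$$
Unless stated otherwise, $\lambda=\mu/4$, $p=1$, and $\Phi=0$.

The associated *walk* has position $(x_0,x)\in\mathbb R\times\mathbb R^3$, initially zero. Its momentum $v^k\in\mathbb R^3$ starts at $v^0=\nabla U(0)$ and obeys
$$v^k=(1-\beta)v^{k-1}+\beta\Big[\nabla U(x^k)+\Big(\frac{J_k}{Np}-1\Big)\nabla\Phi(x^k)\Big],\tag{A.3}$$
where the $J_k$ are independent $\operatorname{Bin}(N,p)$ variables. Coordinate $0$ has constant momentum $v_0^k=\lambda$. At each multiple of $T$, the walk selects an index $i\in\{0,1,2,3\}$ maximizing $|v_i^k|$. At every iteration it adds $\eta\operatorname{sign}(v_i^k)$ to the selected coordinate. Its *gain* is $V^k=U(x^k)+\lambda x_0^k$.

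Call the walk *well posed* if one of the following holds for all $k<K$ and all noise outcomes:

- (i) The maximizer at each refresh is unique.
- (ii) A fixed map $\pi:\eta\mathbb Z^3\to\{1,2,3\}$ names a maximizer $\pi(x^k)$ at every tie. Under this rule, every step increases one of $x_1,x_2,x_3$.

**Lemma 1.** *If (A.2) holds, the walk is well posed, and $\Pr(\max_{k<K}V^k\le\Delta/4)\ge1/2$, then there is an instance as in Theorem 1 satisfying (3).*

*Proof.* **Removing ties.** For $q\in\eta\mathbb Z^3$ define
$$\varphi_{q,i}(x)=(x_i-q_i)\big(1-4\|x-q\|_2^2/\eta^2\big)_+^2.\tag{A.4}$$
This function vanishes on the lattice. Its gradient is Lipschitz, has Euclidean norm at most $2$, equals $\mathbf e_i$ at $q$, and vanishes at all other lattice points. The supports for different $q$ have disjoint interiors.

Under (ii), add $\delta\sum_q(3/\beta)^{\|q\|_1/\eta}\varphi_{q,\pi(q)}$ to $U$, summing over $\|q\|_1<K\eta$. Along every path, $\|x^k\|_1=k\eta$. The perturbation therefore raises $v^k_{\pi(x^k)}$ by at least $\beta\delta(3/\beta)^k$. It changes each other coordinate by at most $\delta\sum_{l<k}(3/\beta)^l$, which is strictly smaller. Thus every tie is broken as $\pi$ prescribes.

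There are finitely many noise outcomes before time $K$, so a small $\delta>0$ preserves all strict comparisons and the signs of the selected momenta. Paths and gains are unchanged. We may therefore assume (i), with $L/2$ in place of $L/4$ in (A.2).

**Lifting to matrices.** Let $E_1,E_2,E_3,E_0$ be diagonal $m\times n$ zero-one matrices with disjoint supports of sizes $r,r,r,n-3r$. Set $x_i(X)=\langle E_i,X\rangle/r$ and $V(X)=U(x(X))+\lambda x_0(X)$. Define $h$ by $h(0)=0$ and $h'(z)=\min\{1,(3/2-z/\Delta)_+\}$. Every worker uses
$$F(X;\xi)=-h(V(X))-(\xi/p-1)\Phi(x(X)),\qquad\xi\sim\operatorname{Bernoulli}(p).$$
Then $f=-h\circ V$, and Assumption 1 holds because $\sup h=\Delta$.

We have $\|x(X)-x(Y)\|_\infty\le\|X-Y\|_{\rm op}$, so $\nabla V$ is $L/2$-Lipschitz from the spectral norm to the nuclear norm. Also $\|\nabla V\|_*\le C\mu+\kappa\lambda\le C\varepsilon$. Hence $\nabla f$ has Lipschitz constant at most $L/2+C\varepsilon^2/\Delta\le L$. The noise variance is at most $\|\nabla\Phi\|_2^2/(pr)\le\sigma^2$. This verifies Assumptions 2 and 3.

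While $V\le\Delta/2$, we show by induction that the algorithm follows the walk. Every local momentum is a linear combination of the $E_i$, and $M^k=-\frac1r\sum_{i=0}^3v_i^kE_i$. Let $i$ be the unique maximizer at a refresh. Block $i$ has size at least $r$, so $Q_R$ is supported in that block and $Q_L=\pm E_iQ_R$.

All local cores in this period are therefore multiples of $I_r$, and the compressors are exact. Both options take the step $\eta\operatorname{sign}(v_i^k)E_iQ_RQ_R^\top$. It changes $x_i$ by $\eta\operatorname{sign}(v_i^k)$ and fixes the other three coordinates, which completes the induction. At every such iterate,
$$\|\nabla f(X^k)\|_*\ge\lambda\frac{n-3r}r\ge\frac\mu5\cdot\frac\kappa4=3\varepsilon.\qquad\square$$

### A.2 Three Direct Constructions

Let $c_1=2^{-25}$.

**Case 1: $\max\{T,\tau_0\}\ge c_1R$.** Take $U=u(x_1)+u(x_2)$, where $u(0)=0$ and
$$u'(z)=\mu\max\Big\{\min\Big(1,\frac\rho{\eta T}\Big),\ 1-\frac{\operatorname{dist}(z,\eta T\mathbb Z)}\rho\Big\}.$$
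Condition (A.2) holds for large $A$. Both $v_1$ and $v_2$ are always positive. By induction, one of $x_1,x_2$ lies in $\eta T\mathbb Z$ at every iteration, so $v_1+v_2\ge\mu$. The walk thus selects index 1 or 2 and advances it by $\eta T$ in each period. It is well posed with $\pi\equiv1$.

The gain is at most $\mu\eta=\mu\rho/\tau_0$ per step and at most $2\mu\rho$ per period. Hence
$$V^k\le2\mu\rho\Big(1+\frac k{\max\{T,\tau_0\}}\Big).$$
Since $\max\{T,\tau_0\}\ge c_1(T+R)/2$, (A.1) gives $V^k\le\Delta/4$ for $k\le c\mathcal K$.

**Case 2: $\beta R\ge2^{14}$.** Let $u(0)=0$, and let $u'(z)$ be $\mu(1-z/\rho)$ clipped to $[-\mu,\mu]$. Then $u(z)\le2\mu\rho-\mu z$ for all $z$. Take
$$U=u(x_1),\qquad\Phi=u(x_1)-\mu x_1,\qquad p=2^{-12}\beta/N.$$
Condition (A.2) holds because $4\mu^2\le Nps^2$. Over all lattice paths and noise outcomes before time $K$, $|v_1^k|$ takes finitely many values. Choose $\lambda$ different from all of them, so that (i) holds.

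The first coordinate of the bracket in (A.3) is $\mu-(\mu-u')J_k/(Np)$. Extend $(J_l)$ to an i.i.d. sequence indexed by $\mathbb Z$. Then
$$v_1^k\ge\mu(1-H_k),\qquad H_k=2^{13}\sum_{l\le k}(1-\beta)^{k-l}J_l.$$
The sequence $Z_k=\mathbb 1\{H_k\ge1/2\}$ is stationary. Subadditivity of the square root and $\sqrt{J_l}\le J_l$ give
$$\mathbb EZ_k\le\mathbb E\sqrt{2H_k}\le2^7\cdot\frac2\beta\cdot Np=\frac1{16}.$$

The maximal ergodic inequality (Yosida & Kakutani, 1939) states that a stationary nonnegative sequence satisfies $\Pr(\sup_{j\ge1}\frac1j\sum_{l<j}Z_l>z)\le\mathbb EZ_0/z$. Apply it with $z=1/4$ to $(Z_l)$ and to $(Z_{lT})$. Interpolating the second bound linearly between multiples of $T$ shows that, with probability at least $1/2$,
$$\sum_{l=0}^{k-1}\big(Z_l+Z_{T\lfloor l/T\rfloor}\big)\le k/2\quad\text{for all }k.$$
A step for which both indicators vanish increases $x_1$ by $\eta$. Any other step raises $\lambda x_0-\mu x_1$ by at most $\mu\eta$. On this event, $V^k\le2\mu\rho\le\Delta/4$ for all $k$.

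Outside Cases 1 and 2, we have
$$\max\{T,\tau_0\}<c_1R,\qquad\beta\max\{T,\tau_0\}<2^{-11}.\tag{A.5}$$

**Case 3: (A.5) holds and $T\ge\tau_0$.** Let $l=\lfloor T/\tau_0\rfloor$ and $\rho'=\eta T/l\in[\rho,2\rho]$. Take $U=u(x_1)+u(x_2)$ with $u(z)=\frac{\mu\rho'}{2\pi}\sin(2\pi z/\rho')$. Condition (A.2) holds for large $A$.

Put $\theta=(1-\beta)^T\ge1-\beta T\ge7/8$. We claim that at every refresh, $x_1,x_2\in\eta T\mathbb Z$ and $v_1+v_2\ge\theta\mu$. This holds initially. Given the claim at one refresh, the selected momentum is at least $7\mu/16>\lambda$. It changes by at most $2\beta\mu$ per step, so it stays positive, and its coordinate advances by $\eta T$.

During this period, $\partial_1U+\partial_2U$ takes the values $\mu(1+\cos(2\pi li/T))$ for $1\le i\le T$. These are nonnegative and sum to at least $\mu T$. At the next refresh,
$$v_1+v_2\ge\theta^2\mu+\theta\beta T\mu\ge\theta\mu.$$
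This proves the claim. The walk is well posed with $\pi\equiv1$, and $V^k\le\mu\rho\le\Delta/4$ for all $k$.

### A.3 The Ratchet

**Case 4: (A.5) holds and $T<\tau_0$.** Set
$$\tau=T\lceil\tau_0/T\rceil,\qquad G=600\mu,\qquad e^{-\gamma}=(1-\beta)^\tau.$$
Then $\tau\ge2$ and $\tau_0\le\tau\le2\tau_0$. From (A.5),
$$\beta\tau\le2^{-10},\qquad\gamma\le2^{-9},\qquad2\tau G^2\le s^2.\tag{A.6}$$
We use the rescaled position $y=x/(\eta\tau)$, so a unit distance takes $\tau$ steps. Write $t=y_1+y_2+y_3$. Call the points of $\mathcal H=\{(6i,6i,6j):i,j\in\mathbb Z\}$ *homes*.

**The objective.** Let $b(z)=1-\cos2\pi z$ on $[0,1]$ and $b=0$ elsewhere. Summing the trigonometric series gives
$$\frac1\tau\sum_{l=1}^\tau b(l/\tau)=1,\qquad\sum_{l=1}^{\tau}b'(l/\tau)=0,\qquad\sum_{l=1}^ib'(l/\tau)\ge0\quad(1\le i\le\tau).\tag{A.7}$$
Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\psi_1(z)=z-z^2/4$, and let $\psi_j(z)=z$ for $j\ge2$. Define a staircase $S$ by $S(0)=0$ and $S'(z)=\sum_{j\in\mathbb Z}b(z-2-6j)$. Set
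$$W_0(y)=e^{-\gamma t}\chi(y_3)\Big[\tfrac12b(y_2-2)\,y_1\chi(y_1)+\chi(y_2)\sum_{j\ge1}b(y_1-6j+5)\,\psi_j(y_2+y_3)\Big],$$
$$W(y)=\sum_{o\in\mathcal H}W_0(y-o)-\frac18S\Big(y_3+\frac{\sin2\pi(y_1+y_2)}{2\pi}\Big),$$
$$U(x)=\mu(x_1+x_2+x_3)+G\eta\tau\,W\big(x/(\eta\tau)\big).$$

The support of $W_0$ lies in $[-2,\infty)\times[-2,3]\times[-2,2]$. Its translates by homes are therefore disjoint, and $e^{-\gamma t}$ is bounded on it. Consequently $\nabla W$ is bounded and Lipschitz with universal constants, and
$$W(y)\le C-y_3/48.\tag{A.8}$$
We have $W(0)=0$ and $\eta\tau\ge\rho$, so $U$ satisfies (A.2) for large $A$.

**The noise.** Let $p=1/(2N\tau)$. Using (A.4), define
$$\Phi=\frac G2\sum_{o\in\mathcal H}\sum_{l=1}^\tau e^{-\gamma l/\tau}\varphi_{\eta\tau o+\eta l\mathbf e_2,\,1}.$$
By (A.6), $\|\nabla\Phi\|_2^2\le G^2\le Nps^2$. On the lattice, noise acts only on the first coordinate, and only on the *noise segments* $o+(0,1]\mathbf e_2$.

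**The momentum.** Write $v=\mu\mathbf 1+\beta\tau Gw$, where $\mathbf 1=(1,1,1)$. Since $\nabla W(0)=0$, we have $w^0=0$. Call the walk *balanced* if it is at a home at a refresh and $w_1=w_2=w_3\ge0$.

Consider a balanced walk. The gradients are invariant under translation by homes, so we may place it at the origin. Put $\omega=e^{\gamma t}w$. By (A.3), a step that increases one coordinate of $y$ changes $\omega$ by
$$\frac1\tau e^{\gamma t}\nabla W(y)+\Big(J_k-\frac1{2\tau}\Big)\mathbf e_1\,\mathbb 1\{y\in(0,1]\mathbf e_2\},\tag{A.9}$$
where $y$ is the new position. This holds as long as the walk meets no other noise segment, which is the case on the routes below.

Group the next $\tau$ variables $J_k$ into consecutive blocks of length $T$. Let $J$ be the first nonzero block sum, and let $a\tau$ be the number of steps up to the end of that block. If all sums vanish, set $J=0$ and $a=1$.

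**Lemma 2.** *There is a single tie rule $\pi$ under which every balanced walk follows the applicable route below and is balanced at its end:*
$$\begin{aligned}
J=0:&\quad0\to(0,3,0)\to(6,3,0)\to(6,6,0),\\
J=1:&\quad0\to(0,a,0)\to(3,a,0)\to(3,2,0)\to(3,2,4)\to(6,2,4)\to(6,6,4)\to(6,6,6),\\
J\ge2:&\quad0\to(0,a,0)\to(6J,a,0)\to(6J,6J,0).
\end{aligned}$$

*Proof.* Every corner occurs at a refresh, since $T$ divides $\tau$ and $a\tau$. We compute $\omega$ along each route and check that the direction of travel is a maximizer at every refresh. The lemma then follows by induction on the steps.

By inspection of the supports, $\nabla W$ vanishes on the routes except on the following unit segments. Here $b$ and $b'$ are evaluated at the distance travelled within the segment, and $\psi_j,\psi_j'$ are evaluated at $a$.

| Segment | Visited when | $e^{\gamma t}\nabla W$ |
|---|---|---|
| Refill: $\{0\}\times[2,3]\times\{0\}$ | $J=0$ | $\frac12b\,\mathbf e_1$ |
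| Transfer $j$: $[6j-5,6j-4]\times\{a\}\times\{0\}$ | $1\le j\le J$ | $(b'\psi_j,\ b\psi_j',\ b\psi_j')-\gamma b\psi_j\mathbf 1$ |
| Hill: $\{3\}\times\{2\}\times[2,3]$ | $J=1$ | $-\frac18e^{\gamma t}b\,\mathbf 1$ |

By (A.9), $\omega_2=\omega_3$ throughout. Let $d=\omega_1-\omega_2$. At refreshes on the noise segment before $(0,a,0)$, we have $d=-y_2/2\le0$. At $(0,a,0)$, we have $d=J-a/2$.

If $J=0$, the refill raises $d$ monotonically from $-1/2$ to $0$, by (A.7). All three momenta are equal on the rest of the route.

If $J\ge1$, then $d>0$ at $(0,a,0)$, and the walk turns to $\mathbf e_1$. We have $0\le\psi_j(a)\le1$, $\psi_1'(a)=1-a/2$, and $\psi_j'(a)=1$ for $j\ge2$. By (A.7), transfer $j$ lowers $d$ by exactly $\psi_j'(a)$, and no initial part of it lowers $d$ by more. Thus $d\ge J-j$ during transfer $j$, with equality at its end. After transfer $J$ the three momenta are equal, and the hill preserves this equality.

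Next we bound the level of the momenta. Transfers never lower $\omega_2$, and the first raises it by at least $1/2-\gamma\ge1/4$. The hill comes after that transfer and lowers $\omega_2$ by at most $e^{8\gamma}/8\le1/4$. Hence $\omega_2\ge0$ and $d\ge-1/2$ throughout. It follows that
$$v_2=v_3\ge\mu>\lambda,\qquad v_1\ge\mu-\beta\tau G/2>0.$$
Coordinate $0$ is never selected, every step is positive, and the direction of travel is a maximizer at every refresh. The walk ends balanced.

It remains to define $\pi$ from the position alone. Consider all routes from all homes. Two of them leave a common point in different directions only at points $o+(z,a,0)$ with $z\in\{0,3\}\cup\{6,12,\dots\}$ and $0<a\le1$. The two directions there are $\mathbf e_1$ and $\mathbf e_2$, and any route leaving along $\mathbf e_1$ has $d>0$, so it faces no tie. Set $\pi=2$ at these points. At every other point of a route, let $\pi$ be the common outgoing direction. $\square$

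**Uphill drift.** The walk is initially balanced, so by Lemma 2 it is well posed and traverses a sequence of routes. Their values of $J$ are i.i.d., because each route uses fresh samples. Each $J$ is at most the total of its $\tau$ variables. That total is $\operatorname{Bin}(N\tau,p)$ with mean $1/2$, and $J=1$ whenever the total is $1$. Thus
$$\mathbb EJ\le\tfrac12,\qquad\mathbb EJ^2\le1,\qquad\Pr(J=1)\ge\tfrac12(1-p)^{N\tau-1}\ge\tfrac14.$$

A route raises $t$ by at most $12(J+1)$ and raises $y_3$ by $6\cdot\mathbb 1\{J=1\}$. By (A.8), throughout the $l$th route,
$$V^k\le\mu\eta\tau\Big(C+\sum_{i=1}^l\zeta_i\Big),$$
where $\zeta_i$ is the value of $12(J+1)-75\cdot\mathbb 1\{J=1\}$ for route $i$. These variables have mean at most $18-75/4=-3/4$ and variance at most $C$.

Kingman's (1962) inequality states that i.i.d. increments with negative mean satisfy
$$\mathbb E\sup_{l\ge0}\sum_{i=1}^l\zeta_i\le\frac{\operatorname{Var}\zeta_1}{2|\mathbb E\zeta_1|}.$$
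By Markov's inequality and $\eta\tau\le2\rho$, with probability at least $1/2$ we have $V^k\le C\mu\rho\le\Delta/4$ for all $k$.

**Completing the proof.** The four cases cover all parameters, and Lemma 1 gives (3) in each. Only Case 1 restricts $K$. If $T\le cT_\star$ and $\eta\ge\varepsilon/(c\kappa LT_\star)$, then $\max\{T,\tau_0\}\le60AcT_\star<c_1R$, so Case 1 does not occur. This proves Theorem 1. $\square$

## B Proofs of the Upper Bounds

**Proof of Theorem 2.** Let $g^k=\nabla f(X^k)$, let $\nu^k$ be the averaged gradient noise, and put $D_k=\|M^k-g^k\|_{(r)}$. Unrolling the momentum gives
$$M^k-g^k=\sum_{l=1}^k(1-\beta)^{k-l+1}(g^{l-1}-g^l)+\beta\sum_{l=1}^k(1-\beta)^{k-l}\nu^l.\tag{B.1}$$
The first sum has nuclear norm at most $L\eta/\beta$. The second term consists of martingale differences, so its expected squared Frobenius norm is at most $\beta\sigma^2/N$. By (2), $\mathbb ED_k\le L\eta/\beta+s\sqrt\beta$.

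Let $k'=T\lfloor k/T\rfloor$ and $\Pi=Q_LQ_R^\top$. For both options,
$$\langle M^k,P^k\rangle=\|B^k\|_*\ge\operatorname{tr}B^k=\langle M^k,\Pi\rangle,\qquad\langle M^{k'},\Pi\rangle=\|M^{k'}\|_{(r)}.$$
Using (2) and $\|g^k-g^{k'}\|_*\le(T-1)L\eta$, we obtain
$$\begin{aligned}\langle g^k,P^k\rangle&\ge\langle g^k,\Pi\rangle-2D_k\\&\ge\|M^{k'}\|_{(r)}-D_{k'}-2D_k-(T-1)L\eta\\&\ge\|g^k\|_{(r)}-2D_{k'}-2D_k-2(T-1)L\eta.\end{aligned}$$
Smoothness gives $f(X^k)-f(X^{k+1})\ge\eta\langle g^k,P^k\rangle-L\eta^2/2$. Therefore
$$\sum_{k<K}\langle g^k,P^k\rangle\le\frac\Delta\eta+\frac{KL\eta}2.\tag{B.2}$$
Taking expectations and using $\|g^k\|_*\le\kappa\|g^k\|_{(r)}$ proves (4). $\square$

**Proof of Corollary 1.** For $K\le c\mathcal K$, (3) makes the left side of (1) at least $3\varepsilon/2$. For the upper bound, choose
$$\beta=\frac1{1+144T_\star},\qquad\eta=\frac\varepsilon{3\kappa L(2T+4/\beta)},\qquad K=\Big\lceil\frac{3\kappa\Delta}{\eta\varepsilon}\Big\rceil=O(\mathcal K).$$
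Since $\kappa^2s^2=T_\star\varepsilon^2$, each term of (4) is at most $\varepsilon/3$. This choice works for every $r\le n$. $\square$

**Proof of Proposition 1.** Set $M^{-1}=M^0$, so that $\beta g^k=M^k-(1-\beta)M^{k-1}$ for $k\ge0$. Since $T=1$, (2) gives
$$\beta\langle g^k,P^k\rangle\ge\|M^k\|_{(r)}-(1-\beta)\|M^{k-1}\|_{(r)}.$$
Summing and applying (B.2) yields
$$\sum_{k<K}\|M^k\|_{(r)}\le\frac\Delta\eta+\frac{KL\eta}2+\frac{\|g^0\|_*}\beta.$$
Assumptions 1 and 2 imply $\|g^0\|_*\le\sqrt{2L\Delta}$. Finally, (2) and (B.1) give $\|g^k\|_*\le\kappa\|M^k\|_{(r)}+L\eta/\beta$. $\square$

## C Communication Complexity Analysis

**Proof of Proposition 2.** A run of $K$ iterations sends $\lceil K/T\rceil$ full messages, and its other messages are core messages. Its cost is at least $K\bar\ell$, and at most $2K\bar\ell$ when $K\ge T$.

For (a), Theorem 1 gives $\mathcal B_{\rm A}\ge c\bar\ell\kappa^3n\Delta L\sigma^2/(N\varepsilon^4)$. Under Assumptions 1–3 and with a fixed contractive compressor, normalized EF21-Muon attains (1) in $(1+o(1))\,256\,n\Delta L\sigma^2/(N\varepsilon^4)$ iterations as $\varepsilon\to0$ (Anonymous, 2026, Eq. C.14). Dividing the two costs proves (a) with $c'=c/256$.

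For (b), $\ell_{\rm a}=mn$, while $\ell_{\rm b}=r^2$ for Option I and $\ell_{\rm b}=r$ for Option II. Since $\bar\ell=\Theta(mn/T+\ell_{\rm b})$ and $c\mathcal K\ge T$, Corollary 1 gives
$$\mathcal B_{\rm A}(\varepsilon,T)=\Theta\Big(\frac{\kappa^2\Delta L}{\varepsilon^2}\Big(\frac{mn}T+\ell_{\rm b}\Big)(T+T_\star)\Big).$$
For every $T$, the product of the last two factors is at least $mn+\ell_{\rm b}T_\star$. At $T=\max\{1,\lceil T_\star\rceil\}$, it is at most $4(mn+\ell_{\rm b}T_\star)$. Substituting $\ell_{\rm b}$ and $T_\star$ gives both formulas. The upper bounds use only Theorem 2, so they also hold for $r=n$. $\square$
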